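\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{define}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bT}{\mathbf{\Theta}}
\newcommand{\SLH}{\mathrm{SLH}}

\title{Minimax Estimation of Lipschitz Hypergraphons, Uniformly in the Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the minimax risk of estimating the hyperedge probabilities of an $m$-uniform hypergraph on $n$ vertices sampled from a Simple Lipschitz Hypergraphon. The upper and lower bounds match up to absolute constants for every order $2\le m\le n/2$, every sparsity level and every Lipschitz constant. For dense hypergraphs with $m\ge3$, the known fixed-order rate $n^{-2m/(m+2)}$ is improved by the factor $(m\wedge\log n)^2/m^4$, and this factor is optimal.
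\end{abstract}

\section{Introduction}
A hypergraph records which groups of items interact, such as the authors of a paper or the proteins in a complex. A simple hypergraphon is a nonparametric model for such data. Each of the $n$ vertices has a latent position in $[0,1]$, and a set of $m$ vertices forms a hyperedge with probability $\rho f$, where $f$ is a symmetric function of their positions and $\rho$ controls sparsity. For $L$-Lipschitz $f$, \citet[Theorem 1]{bala} proved that least squares over block models estimates the probability tensor with mean squared error at most a constant times
\begin{equation}\label{eq:old}
\rho^{\frac{2m+2}{m+2}}n^{-\frac{2m}{m+2}}+\rho\,\frac{\log n}{n^{m-1}},\qquad\text{provided that }\rho\ge(\log n)^2n^{-\frac{2}{m+1}}.
\end{equation}
Sparser hypergraphs and lower bounds were left open there. The order is treated as fixed, and the proof carries factors of $(m!)^2$.

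The bound \eqref{eq:old} extends the graphon results of \citet{gao} and \citet{klopp}. Later, \citet{lw1} obtained minimax rates for H\"older tensors observed on a permuted grid, and \citet{lw2} treated analytic functions of latent vectors. \citet{zz} found the minimax risk for sparse tensors of low rank. These results also concern a fixed order. Interacting groups can be large, however, and to our knowledge the effect of their size on the risk has not been determined.

In this work, we find the minimax risk as a function of all four parameters $(n,m,\rho,L)$, up to absolute constants. For fixed $m$, this removes the sparsity condition from \eqref{eq:old} and supplies matching lower bounds. The main content is the dependence on $m$, which cannot be read off from \eqref{eq:old}. For $\rho=L=1$ and $3\le m\le n/2$, the risk is of order
\[
\frac{(m\wedge\log n)^2}{m^4}\;n^{-\frac{2m}{m+2}}.
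\]
Thus it decreases to $(\log n)^2/n^6$, whereas \eqref{eq:old} never falls below $n^{-2}$. A different regime appears when the hyperedges are large and only polynomially many are present. There the relative error is of order $(\log n)^{-3}$ (Corollary~\ref{cor}).

The gain has two sources. First, a function that is Lipschitz for the maximum norm cannot respond strongly to many coordinates at once. We combine this with the concentration of order statistics to bound the metric entropy of the class. Second, a large vertex set contains several vertices that have an almost identical twin outside the set, and most exchanges of twins barely change the probability of a hyperedge.

Several ideas are borrowed. \citet{austin} used the $\ell_1$ bound on the gradient to approximate such Lipschitz functions by juntas. Expanding continuous variables in binary digits to study influences goes back to \citet{bkkkl}. Our passage from subspaces to entropy is in the spirit of \citet{carl}, and our treatment of twins is related to the counting of low-sensitivity Boolean functions by \citet{gopalan}. The estimator is a penalized least squares estimator of a standard kind \citep{bbm}, and the lower bounds use the methods of Assouad and Fano \citep{tsy} and randomly shifted grids. Logarithmic rates for Lipschitz functions of many \emph{observed} variables, in Euclidean or Hilbert norms, are studied by \citet{bk}, \citet{agm} and \citet{liu}.

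\subsection{Notations}
Throughout, $2\le m\le n/2$. Let $\cS$ be the family of $m$-subsets of $[n]=\{1,\dots,n\}$, and let $B=\binom nm$. A symmetric tensor that vanishes at repeated indices is identified with an array $\bF=(\bF_S)_{S\in\cS}$. We write $\|\bF\|_\cS^2=B^{-1}\sum_S\bF_S^2$, and $\bF^\circ$ for $\bF$ minus the mean of its entries. The loss $n^{-m}\|\cdot\|_F^2$ used in \eqref{eq:old} equals $m!\,Bn^{-m}\|\cdot\|_\cS^2$. It is never larger than ours, and the two are of the same order when $m\le\sqrt n$.

For a function $g$ on $[0,1]^m$, $\|g\|$ and $\Var(g)$ are its $L_2$ norm and variance under the uniform measure. We call $g$ \emph{$L$-Lipschitz} if $|g(x)-g(x')|\le L\|x-x'\|_\infty$. This implies $\sum_i|\partial_ig|\le L$ almost everywhere. The \emph{$k$ bins} are the intervals of length $1/k$ that partition $[0,1]$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a\asymp b$ means $ca\le b\le Ca$.

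\section{Hypergraphons, Block Models and Twin Models}\label{sec:models}
\subsection{The Class of Simple Lipschitz Hypergraphons}
\begin{define}[SLH and Sampling]
The class $\SLH(m,L)$ consists of the symmetric $L$-Lipschitz functions $f:[0,1]^m\to[0,1]$. Given $f$ and $\rho\in(0,1]$, draw $X_1,\dots,X_n$ independently and uniformly from $[0,1]$. Put $X_S=(X_i)_{i\in S}$, $\bF_S=f(X_S)$ and $\bT=\rho\bF$. Given $X$, the entries $\bA_S$ are independent Bernoulli variables with means $\bT_S$.
\end{define}
Only $\bA$ is observed. The minimax risk is
\[
\cR=\inf_{\hat\bT}\sup_{f\in\SLH(m,L)}\E_{\bA,X}\|\hat\bT-\bT\|_\cS^2 .
\]
We write $N=\rho B$, which bounds the expected number of hyperedges. Our estimator selects from two families of candidate arrays $\bG\in[0,1]^\cS$. Each candidate is indexed by its parameters and has a weight $w(\bG)$.

\subsection{Constrained Block Models}
The first family consists of block models whose connection probabilities come from a net of the class. For integers $K\ge1$, put
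\[
\epsilon_K=\frac{K^{-1/m}}{\sqrt m\,\big(m\wedge\log(eK)\big)^{3/2}} .
\]
\begin{lemma}[Entropy]\label{lem:entropy}
For every $K\ge1$ and $L>0$ there is a set $\mathcal H(K,L)\subset\SLH(m,L)$ with at most $e^{6K}$ elements such that $\min_{h\in\mathcal H(K,L)}\Var(f-h)\le CL^2\epsilon_K^2$ for all $f\in\SLH(m,L)$.
\end{lemma}
\begin{define}[Block Candidates]
Take integers $k,K,\ell\ge1$, a map $z:[n]\to[k]$ and $h\in\mathcal H(K,\ell\sqrt{m/N})$. Let $\bG_S$ be the average of $h$ over the product of the bins numbered $z(i)$, $i\in S$. The weight is $w(\bG)=(n+2)\log k+7K+2\log\ell+2$.
\end{define}

\subsection{Twin Models}
Let $\mu$ be a matching of $[n]$, that is, a set of disjoint pairs. Let $d_S$ be the number of its pairs that have exactly one vertex in $S$. Exchanging the two vertices of such a pair gives a \emph{neighbor} $S'$ of $S$. For an array $\bG$, let $\eta_S(\bG)$ be the $\lceil d_S/16\rceil$-th largest of the $d_S$ numbers $|\bG_S-\bG_{S'}|$ if $d_S\ge48$, and let $\eta_S(\bG)=0$ otherwise. Put $R_\mu=\sum_Se^{6-d_S/8}$.
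\begin{lemma}[Entropy of Twin Models]\label{lem:twin}
For every matching $\mu$ and integer $s\ge0$, the set $\{\bG\in[0,1]^\cS:\|\eta(\bG)\|_\cS\le2^{-s}\}$ contains a $5\cdot2^{-s}$-net for $\|\cdot\|_\cS$ with at most $e^{(s+1)R_\mu}$ elements.
\end{lemma}
\begin{define}[Twin Candidates]
For each $\mu$ and $s$, fix such a net. Its elements are candidates with weight $w(\bG)=n\log n+s+2+(s+1)R_\mu$.
\end{define}
There are at most $n^n$ matchings. Summing over both families therefore gives
\begin{equation}\label{eq:kraft}
\sum_\bG e^{-w(\bG)}\le e^{-2}\sum_{k,K,\ell\ge1}k^{-2}e^{-K}\ell^{-2}+\sum_{s\ge0}e^{-s-2}\le1 .
\end{equation}

\section{Estimator and Main Results}\label{sec:main}
Let $\bar A$ be the mean of the entries of $\bA$. The estimator has two steps:
\begin{align*}
\textbf{Step 1:}\quad&\hat\bG\in\argmin_\bG\Big\{\sum_S(\bA_S-\rho\bG_S^\circ)^2+8\rho\,w(\bG)\Big\},\\
\textbf{Step 2:}\quad&\hat\bT_S=\bar A+\rho\,\hat\bG_S^\circ,\ \text{ truncated to }[0,\rho].
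\end{align*}
The minimum exists because, by \eqref{eq:kraft}, only finitely many weights lie below any given level. The estimator uses $\rho$ but not $L$.

\begin{thm}[Main Result]\label{thm:main}
Let $2\le m\le n/2$, $0<\rho\le1$ and $L>0$. Put
\[
N=\rho\binom nm,\quad T=\frac{NL^2}{m},\quad\lambda=m\wedge\log(e+T),\quad\kappa=m\wedge\log\Big(e+\frac{m^4n^2}{\rho L^2}\Big).
\]
Then, with absolute constants,
\[
\cR\asymp\rho^2\min\Big\{1,\ \frac1N\Big[1+n\log\Big(1+\frac Tn\Big)+\frac{\kappa^2}{m^2\lambda^3}\,T^{\frac m{m+2}}\Big]\Big\},
\]
and $\hat\bT$ attains the upper bound.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use four lemmas, which are proved in Appendix~\ref{app:proofs} together with Lemmas~\ref{lem:entropy} and~\ref{lem:twin}. For $f\in\SLH(m,L)$, define
\[
\cO=\E_X\min_\bG\big\{\|\bG^\circ-\bF^\circ\|_\cS^2+w(\bG)/N\big\}.
\]
\begin{lemma}[Estimation Error]\label{lem:est}
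$\E\|\hat\bT-\bT\|_\cS^2\le\rho^2(16\,\cO+1/N)$.
\end{lemma}
\begin{lemma}[Approximation Error]\label{lem:approx}
For all integers $k,K\ge1$ and all real $q\in[1,m/8]$,
\begin{align}
N\cO&\le C\big\{Tm\epsilon_K^2+K+Tk^{-1/2}+n\log k+\log(1+T)\big\},\label{eq:upblock}\\
\cO&\le C\Big\{\frac{L^2q^2}{m^4n^2}+\frac{e^{-cq}}{\rho}+\frac{n\log n}{N}\Big\}.\label{eq:uptwin}
\end{align}
\end{lemma}
\begin{lemma}[Cost of the Unknown Function]\label{lem:function}
There is an absolute constant $c_0\in(0,1]$ such that, for all integers $k\ge1$ and $1\le r\le c_0m$, we have $\cR\ge c\rho^2(1\wedge v)$ for each of
\[
\text{\rm(a)}\ v=\frac1N,\qquad\text{\rm(b)}\ v=\frac{L^2}{m^2k^2}\wedge\frac1{\rho(1+n/k)^m},\qquad\text{\rm(c)}\ v=\frac{(T/r^3)\wedge e^r}{N}.
\]
\end{lemma}
\begin{lemma}[Cost of the Unknown Positions]\label{lem:latent}
There is an absolute integer $k_0\ge2$ such that, for all integers $k_0\le k\le n$,
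\[
\cR\ge c\rho^2\min\Big\{1,\ \frac{n\log k}N,\ \frac T{Nk^4}\Big\}.
\]
\end{lemma}

Write $D=\kappa^2m^{-2}\lambda^{-3}T^{m/(m+2)}$, and define $y>0$ by $y^{m+2}=m^4n^2/(\rho L^2)$. Since $Ty^{m+2}=m^3n^2B$ and $(n/m)^m\le B\le(en/m)^m$,
\begin{equation}\label{eq:y}
T^{\frac1{m+2}}\asymp\frac n{my},\qquad\frac DN\asymp\Big(\frac m\lambda\Big)^3\frac{L^2\kappa^2y^2}{m^4n^2}.
\end{equation}

\noindent\textbf{Upper bound}: The loss never exceeds $\rho^2$, so it suffices to bound $\cO$. In \eqref{eq:upblock} take $k=\lceil(T/n)^2\rceil$. The last three terms are then at most $Cn\log(1+T/n)$. Take $K=\lceil D_0\rceil$, where $D_0=\lambda^{-3}T^{m/(m+2)}$. Then $K^{-2/m}\le m^{6/m}T^{-2/(m+2)}$. Also $\log(eK)\ge c\log(e+T)$, because $K\ge T^{1/2}/\log^3(e+T)$ when $T\ge1$. Hence $Tm\epsilon_K^2\le CD_0$, and
\[
N\cO\le C\{1+n\log(1+T/n)+D_0\}.
\]
Let $q=(1\vee c^{-1})\kappa$, with $c$ from \eqref{eq:uptwin}. If $q>m/8$, then $D_0\le CD$ and we are done.

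Otherwise $1\le\kappa\le m/8$, so $e^\kappa=e+y^{m+2}$. Moreover $e^\kappa\le2^{m/2}\le\sqrt B$ and $n\log n\le C\binom n4^{1/2}\le C\sqrt B$. The last two terms in \eqref{eq:uptwin} are therefore at most $Ce^{-\kappa}/\rho\le CL^2/(m^4n^2)$, and $\cO\le CL^2\kappa^2/(m^4n^2)$. If $y\ge1$, this is at most $CD/N$ by \eqref{eq:y}. If $y<1$, then \eqref{eq:y} gives $D/N\ge cy^{-m}/\rho\ge c$, and the trivial bound suffices.

\medskip\noindent\textbf{Lower bound}: We treat the three terms separately. The first is Lemma~\ref{lem:function}(a). For the term $D$ we may thus assume $D\ge1$, which implies $T\ge1$. If $\log(e+T)\le c_0m/2$, part (c) with $r=\lceil\lambda\rceil$ gives $v\ge cD/N$.

Otherwise $\lambda\asymp m$, and we use part (b). If $y<1$, then $k=mn$ gives $v\ge1/e$. If $y\ge1$, put $u=1/m+(y-1)/2$ and $k=\lceil n/u\rceil$. By \eqref{eq:y} we have $u\le y\le Cn$, so $k\asymp n/u$. With $\theta=(y-1)/(2y)$ we have $1+u\le y(1-\theta)(1+1/m)$ and $mu\le y(1+m\theta)$. Consequently
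\[
\rho(1+n/k)^m\,\frac{L^2u^2}{m^2n^2}\le\frac{(1+u)^m(mu)^2}{y^{m+2}}\le e^{1-m\theta}(1+m\theta)^2\le4,
\]
and so $v\ge cL^2u^2/(m^2n^2)$. From $\kappa\le m\wedge(2+2m\log y)$ we get $\kappa y\le8mu$, by considering $y\le2$ and $y>2$ separately. Thus $v\ge cD/N$ by \eqref{eq:y}.

It remains to obtain the term $n\log(1+T/n)$. If $n\ge k_0$ and $T\le n^{25}$, apply Lemma~\ref{lem:latent} with $k=k_0\vee\lfloor(T/n)^{1/24}\rfloor$. Both $n\log k$ and $T/k^4$ are then at least $cn\log(1+T/n)$. If $n<k_0$ or $T>n^{25}$, the term is at most $C(1+D)$. This is clear for $T\le1$, and for $T>1$ we have $n\log(1+T)\le CnT^{1/4}\le Cn^{-5}T^{1/2}\le CD$.
\end{proof}

\begin{cor}\label{cor}
\begin{enumerate}
\item[(i)] If $\rho=L=1$ and $3\le m\le n/2$, then $\cR\asymp(m\wedge\log n)^2\,m^{-4}\,n^{-2m/(m+2)}$.
\item[(ii)] Fix $\gamma>1$. If $N=n^\gamma$, $L=\sqrt m$, $\log n\le m\le n/2$ and $n$ is large, then $\cR$ is of order $\rho^2(\log n)^{-3}$, with constants depending only on $\gamma$.
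\item[(iii)] For every $\rho\in(0,1]$, with constants depending only on $m$ and $L$, $\cR$ is of order
\[
\rho^2\min\Big\{1,\ (\rho n^m)^{-\frac2{m+2}}+\frac{\log(1+\rho n^{m-1})}{\rho n^{m-1}}\Big\}.
\]
\end{enumerate}
\end{cor}
\begin{proof}
In (i), $\lambda\asymp m$, $\kappa\asymp m\wedge\log n$ and $y\asymp n^{2/(m+2)}$, so the stated expression is of order $D/N$ by \eqref{eq:y}. This term dominates, since $B\ge2^m\vee\binom n3$ gives $D\ge m^{-6}B^{3/5}\ge cn\log B$. In (ii), $T=N$, $T^{1/(m+2)}$ is bounded and $\lambda$ is of order $\log n$. Also $y^{m+2}\ge B/N\ge2^{m/2}$ for large $n$, so $\kappa\asymp m$. Part (iii) follows from $1\le\kappa,\lambda\le m$.
\end{proof}

\begin{remark}
Part (iii) gives the bound \eqref{eq:old} for all $\rho$ and answers the questions on sparsity and optimality raised by \citet{bala}. The scaling in (ii) is the one at which the class contains functions with variance of order one, such as a truncation of $m^{-1/2}\sum_i(x_i-1/2)$. Thus $n^\gamma$ hyperedges suffice for consistent estimation even when each contains half of the vertices.
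\end{remark}
\begin{remark}
The three terms in Theorem~\ref{thm:main} are the costs of the overall density, the latent positions and the shape of $f$. The proof of Lemma~\ref{lem:function} shows that the first and the third remain necessary when $X$ is observed.
\end{remark}

\section{Discussion}
Theorem~\ref{thm:main} gives the order of the minimax risk over $\SLH(m,L)$ for all $m\le n/2$. It leaves the following questions open.

\medskip\noindent\textbf{Computation and adaptation}: Our estimator is defined by exhaustive search and requires $\rho$. We make no claim about efficient algorithms or about adaptation to $\rho$.

\medskip\noindent\textbf{Other classes}: The proofs use the maximum norm and the ordering of $[0,1]$. Higher smoothness or multidimensional positions may lead to a different dependence on $m$.

\appendix
\section{Proofs for Sections~\ref{sec:models} and~\ref{sec:main}}\label{app:proofs}
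The standard facts (F1)--(F6) are listed in Appendix~\ref{app:aux}. Lemma~\ref{lem:entropy} rests on the following inequality.

\begin{prop}\label{prop}
For every $K\ge1$ there is an orthogonal projection $P_K$ of rank at most $K$ on the symmetric functions in $L_2([0,1]^m)$, with $P_1g=\int g$, such that every symmetric $L$-Lipschitz real function $g$ satisfies
\[
\|g-P_Kg\|^2\le C_0L\epsilon_K\|g\|,
\]
where $C_0$ is an absolute constant.
\end{prop}
\begin{proof}
By mollification we may assume that $g$ is $C^1$. We start in one dimension. Let $U,U'$ be independent and uniform on $[u_0,u_1]$, and let $\gamma$ be absolutely continuous. Since $(a-b)^2\le2\big|a|a|-b|b|\big|$, we have $\Var\gamma(U)\le\E|\Gamma(U)-\Gamma(U')|$ for $\Gamma=\gamma|\gamma|$. Integrating $|\Gamma'|=2|\gamma\gamma'|$ between $U$ and $U'$ gives
\begin{equation}\label{eq:1d}
\Var\gamma(U)\le4\,\E\Big[\frac{(U-u_0)(u_1-U)}{u_1-u_0}\,|\gamma(U)\gamma'(U)|\Big].
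\end{equation}
Number the binary digits of a uniform variable by $t=0,1,\dots$. A function of independent uniform variables has an orthonormal Walsh expansion $\sum_A\hat g(A)\chi_A$, where $A$ ranges over finite sets of digits. Let $\Delta_{v,t}g$ be the sum of the terms in which $A$ contains digit $t$ of variable $v$. This is $g$ minus its average over that digit. Given the other variables and the digits of $v$ before $t$, the mean square of $\Delta_{v,t}g$ is therefore at most the variance of $g$. We bound that variance by \eqref{eq:1d}, on a dyadic interval of length $2^{-t}$.

\medskip\noindent\textbf{Large $K$}: Expand $g$ in the digits of $x_1,\dots,x_m$, and let $A_t$ be the set of variables whose digit $t$ belongs to $A$. By \eqref{eq:1d},
\[
\sum_A|A_t|\,\hat g(A)^2=\sum_i\|\Delta_{i,t}g\|^2\le2^{-t}\sum_i\E|g\,\partial_ig|\le2^{-t}L\|g\|.
\]
Take $t_0$ with $2^{t_0}\ge m$. Let $P$ retain the sets $A$ with $|A_t|\le m2^{-(t-t_0)/2}$ for all $t\ge t_0$. Markov's inequality, summed over $t$, gives $\|g-Pg\|^2\le CL2^{-t_0}m^{-1}\|g\|$.

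The projection $P$ preserves symmetry. Its rank on symmetric functions is the number of orbits of the retained sets under permutations of the variables. Sorting the variables by their patterns on the first $t_0$ digits and using (F1), this number is at most
\[
\binom{m+2^{t_0}-1}{m}\prod_{s\ge0}\big(e2^{s/2}\big)^{m2^{-s/2}}\le(C_12^{t_0}/m)^m
\]
for an absolute $C_1\ge1$. If $K^{1/m}\ge2C_1$, the largest $t_0$ with $C_12^{t_0}/m\le K^{1/m}$ proves the claim. For the remaining $K$ we have $K^{-1/m}\ge c$, so it suffices to obtain the factor $m^{-1/2}(\log eK)^{-3/2}$ in place of $\epsilon_K$.

\medskip\noindent\textbf{Coordinates for order statistics}: Let $Y_1<\dots<Y_m$ be the sorted coordinates, with $Y_0=0$ and $Y_{m+1}=1$. Build a binary tree with root $(0,m+1)$ at level $0$. A node $v=(a,b)$ has size $s_v=b-a\ge2$ and midpoint $o=\lfloor(a+b)/2\rfloor$. Its children are those of $(a,o)$ and $(o,b)$ that have size at least $2$. Put
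\[
I_v=Y_b-Y_a,\qquad\beta_v=(Y_o-Y_a)/I_v .
\]
Given the points outside $(Y_a,Y_b)$, those inside form a sorted uniform sample. Hence the $\beta_v$ are independent, with laws $\mathrm{Beta}(o-a,b-o)$. They determine $Y$, and $I_v$ depends only on the ancestors of $v$. Level $j$ has at most $2^j$ nodes, each of size at most $2(m+1)2^{-j}$. By (F2), $\E I_v^4\le C(s_v/m)^4$.

We have $0\le\partial Y_i/\partial\beta_v\le I_v$ for $a<i<b$, and this derivative vanishes for all other $i$. These ranges of $i$ are disjoint within a level. Therefore
\begin{equation}\label{eq:level}
\sum_{v\text{ at level }j}I_v^{-1}|\partial g/\partial\beta_v|\le L .
\end{equation}
Write $\beta_v=\psi_v(U_v)$, where $\psi_v$ is the quantile function and the $U_v$ are independent and uniform. This identifies the symmetric $L_2$ functions with the $L_2$ functions of $(U_v)$. From now on we expand $g$ in the digits of the $U_v$. Let $A_{j,t}$ be the set of nodes at level $j$ whose digit $t$ belongs to $A$.

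\medskip\noindent\textbf{Control of one level and one digit}: Fix $j,t$, and let $v$ range over level $j$. Let $\cG$ be generated by the variables at the other levels and by the integers $i_v=\lfloor2^tU_v\rfloor$. Define the $\cG$-measurable weights
\[
W_v=I_v\,s_v^{-1/2}\zeta_v,\qquad\zeta_v=\frac1{i_v+1}+\frac1{2^t-i_v}.
\]
Here $\zeta_v$ is independent of $I_v$, and $\E\zeta_v^4\le C2^{-t}$. Hence $\E\sum_vW_v^4\le Cm^{-2}2^{-j-t}$. On the interval $[u_0,u_1]=2^{-t}[i_v,i_v+1]$ we have $2^t(u-u_0)(u_1-u)\le\zeta_v\,u(1-u)$. So \eqref{eq:1d} and Lemma~\ref{lem:beta} give
\[
\E[(\Delta_{v,t}g)^2\mid\cG]\le CW_v\,\E\big[|g|\,I_v^{-1}|\partial g/\partial\beta_v|\ \big|\ \cG\big].
\]
Let $g_E$ be the sum of the Walsh terms with $A_{j,t}=E$. The $g_E$ are orthogonal given $\cG$, and $\Delta_{v,t}g=\sum_{E\ni v}g_E$. Dividing by $W_v$, summing over $v$ and using \eqref{eq:level}, we get
\[
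\sum_E\Big(\sum_{v\in E}W_v^{-1}\Big)\E[g_E^2\mid\cG]\le CL\,\E[\,|g|\mid\cG].
\]
By H\"older's inequality, $|E|^{5/4}\le(\sum_{v\in E}W_v^{-1})(\sum_vW_v^4)^{1/4}$. We multiply the last display by $(\sum_vW_v^4)^{1/4}$, take expectations and apply the Cauchy--Schwarz inequality. This yields
\begin{equation}\label{eq:key}
\sum_A|A_{j,t}|^{5/4}\,\hat g(A)^2\le CLm^{-1/2}\,2^{-(j+t)/4}\|g\|.
\end{equation}

\noindent\textbf{Small $K$}: Summing \eqref{eq:key} over $j,t$ gives $\Var(g)\le CLm^{-1/2}\|g\|$. This settles all $K$ below any absolute constant. Now fix an integer $J\ge0$, write $i=j-J$, and let $P$ retain the sets $A$ with
\[
|A_{j,t}|\le2^{J-(i+t)/10}\quad\text{for all }j,t\ge0 .
\]
The constraint is void when $t\le-11i$, because the right side is then at least $2^j$. By \eqref{eq:key} and (F1),
\begin{align*}
\|g-Pg\|^2&\le CLm^{-1/2}2^{-3J/2}\|g\|\sum_{t>-11i}2^{-(i+t)/8},\\
\log\operatorname{rank}P&\le2^J\sum_{i\le0}(11|i|+1)2^i+2^J\sum_{t>-11i}2^{-(i+t)/10}(1+11i+t).
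\end{align*}
The double sums run over $i\in\mathbb Z$ and $t\ge0$. They converge, since $i+t>10|i|$ when $i<0$. Thus $\log\operatorname{rank}P\le C_22^J$ with $C_2$ absolute, and the largest $J$ with $C_22^J\le\log K$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
Let $\mathcal F=\{f-\int f:f\in\SLH(m,L)\}$ and $\delta_s=4C_0L\epsilon_{2^s}$. Note that $\delta_{s-1}\le4\delta_s$. By Proposition~\ref{prop} with $K=1$, the set $\mathcal F$ lies in the ball of radius $\delta_0$ about $0\in\mathcal F$.

Let $g$ be a difference of two elements of $\mathcal F$ with $\|g\|>\delta_s$. It is $2L$-Lipschitz, so $\|g-P_{2^s}g\|^2\le\|g\|^2/2$, and hence $\|P_{2^s}g\|>\delta_s/2$. By (F3), a $\delta_s$-separated subset of $\mathcal F$ inside a ball of radius $\delta_{s-1}$ has at most $17^{2^s}$ elements. By induction, $\mathcal F$ contains a $\delta_s$-net with at most $17^{2^{s+1}}$ elements. For $2^s\le K<2^{s+1}$, this number is at most $e^{6K}$, and $\delta_s\le16C_0L\epsilon_K$.
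\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:twin}]
The neighbor relation splits $\cS$ into hypercubes, and the one containing $S$ has dimension $d_S$. On a cube of dimension $d\ge48$, let $P$ project onto the Walsh functions of degree at most $d/4$. On the other cubes, let $P$ be the identity. By Hoeffding's inequality the rank on each cube is at most $2^de^{6-d/8}$, so $\operatorname{rank}P\le R_\mu$.

Let $g=\bG-\bG'$ and $\eta_S=\eta_S(\bG)+\eta_S(\bG')$. On a cube with $d\ge48$, call an edge $SS'$ bad if $|g_S-g_{S'}|>\eta_S\vee\eta_{S'}$. Each $S$ meets fewer than $d/8$ bad edges. The Laplacian of the cube has eigenvalue $2j$ in degree $j$. Bounding $(g_S-g_{S'})^2$ by $2g_S^2+2g_{S'}^2$ on bad edges and by $\eta_S^2+\eta_{S'}^2$ on the others, we get
\[
\frac d2\sum_S(g-Pg)_S^2\le\sum_{\text{edges}}(g_S-g_{S'})^2\le\frac d4\sum_Sg_S^2+d\sum_S\eta_S^2 .
\]
Summing over all cubes gives $\|g\|_\cS^2\le2\|Pg\|_\cS^2+4\|\eta\|_\cS^2$. Hence two arrays of the given set at distance more than $5\cdot2^{-s}$ have projections at distance more than $2\cdot2^{-s}$. The projections lie in the unit ball. By (F3), a maximal separated subset has at most $(1+2^s)^{R_\mu}$ elements.
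\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Condition on $X$, and let $\langle\cdot,\cdot\rangle$ and $|\cdot|$ be the unnormalized inner product and norm. Put $\mathbf E=\bA-\bT$ and $v_\bG=\rho(\bG^\circ-\bF^\circ)$. The entries of $v_\bG$ lie in $[-2\rho,2\rho]$, and $\E e^{\theta\mathbf E_S}\le e^{\rho\theta^2}$ for $|\theta|\le1$. Thus $Z_\bG=2\langle\mathbf E,v_\bG\rangle-|v_\bG|^2/2$ satisfies $\E e^{Z_\bG/(8\rho)}\le1$. By \eqref{eq:kraft} and Jensen's inequality, $\E\sup_\bG\{Z_\bG-8\rho w(\bG)\}\le0$.

Since $v_\bG$ is centered, the criterion in Step 1 equals $|v_\bG|^2-2\langle\mathbf E,v_\bG\rangle+8\rho w(\bG)$ up to a term free of $\bG$. Comparing $\hat\bG$ with any fixed $\bG$ and taking expectations gives $\frac12\E|v_{\hat\bG}|^2\le|v_\bG|^2+8\rho w(\bG)$. The error of $\bar A$ is orthogonal to $v_{\hat\bG}$ and adds at most $\rho/B=\rho^2/N$ to the risk. Truncation does not increase the loss.
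\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
\textbf{Proof of \eqref{eq:upblock}}: Let $E_k$ denote averaging over products of the $k$ bins. Take $z(i)$ to be the bin of $X_i$, take $\ell=\lceil\sqrt T\rceil$, and take $h$ from Lemma~\ref{lem:entropy}. This is possible because $\ell\sqrt{m/N}\ge L$. Then $\bG_S=E_kh(X_S)$, and $h$ does not depend on $X$. Therefore
\[
\E\|\bG^\circ-\bF^\circ\|_\cS^2\le\Var(E_kh-f)\le2\Var(h-f)+2\|f-E_kf\|^2,
\]
where $N\Var(h-f)\le C\ell^2m\epsilon_K^2\le C(Tm\epsilon_K^2+1)$.

For the last term, let $Y$ be a sorted uniform sample of size $m$. If a bin contains $H$ of its points, move the $i$-th of them to relative position $i/H$ in that bin. The resulting vector $\tilde Y$ depends only on the bin counts. Given $H\ge1$, the largest displacement in the bin has fourth moment at most $k^{-4}H^{-2}$, by (F4). For $H\sim\mathrm{Bin}(m,1/k)$,
\[
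\E[H^{-2};H\ge1]\le\E\frac6{(H+1)(H+2)}\le\frac{6k^2}{m^2}.
\]
Summing over bins gives $\E\|Y-\tilde Y\|_\infty^4\le6/(km^2)$. Hence $N\|f-E_kf\|^2\le NL^2\E\|Y-\tilde Y\|_\infty^2\le\sqrt6\,Tk^{-1/2}$. Adding the weight proves \eqref{eq:upblock}.

\medskip\noindent\textbf{Proof of \eqref{eq:uptwin}}: Use $k=\lceil mn/q\rceil$ bins, and let $\mu$ match two vertices when they are the only occupants of a bin. Let $s$ be the largest integer in $[0,q]$ with $\|\eta(\bF)\|_\cS\le2^{-s}$. Then $2^{-s}\le2\|\eta(\bF)\|_\cS+2^{1-q}$. By Lemma~\ref{lem:twin} and exchangeability, for any fixed $S$,
\[
\cO\le C\Big\{\E\eta_S(\bF)^2+4^{-q}+\frac{n\log n}N+\frac q\rho\,\E e^{-d_S/8}\Big\}.
\]
It therefore suffices to prove that
\begin{equation}\label{eq:two}
\E e^{-d_S/8}\le Ce^{-cq},\qquad\E\eta_S(\bF)^2\le\frac{CL^2}{m^2k^2}.
\end{equation}
Let $V$ be the set of vertices of $S$ that share their bin with no other vertex of $S$. When the points of $S$ are placed in turn, each hits an occupied bin with conditional probability at most $m/k\le1/16$. Since $m-|V|$ is at most twice the number of such hits, $\P(|V|<m/2)\le e^{-cm}$. As $\eta_S(\bF)\le L/k$ always, this event is negligible for both bounds. Condition on $X_S=x$ with $|V|\ge m/2$.

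The number $H$ of vertices outside $S$ that fall in the bins of $V$ is binomial with mean in $[q/8,q]$. Hence $H\in[q/16,2q]$ except with probability $2e^{-cq}$. Now $d_S$ counts the bins of $V$ that receive exactly one of these vertices. Given such an $H$, we have $H\le|V|/2$, so $d_S$ has mean $H(1-1/|V|)^{H-1}\ge H/2$. Moving one vertex changes $d_S$ by at most $2$. By (F5), $d_S\ge H/4$ except with probability $e^{-H/32}$. This proves the first bound in \eqref{eq:two}.

For the second, condition also on $d_S=d\ge48$, and put $j=\lceil d/16\rceil\ge3$. The matched vertices of $V$ form a uniformly random $d$-subset of $V$, and their partners are independent and uniform in the corresponding bins. Let $p_i(\tau)$ be the probability that resampling $x_i$ within its bin changes $f$ by more than $\tau$, and let $p_x(\tau)=m^{-1}\sum_{i\in S}p_i(\tau)$. The average of $p_i(\tau)$ over $V$ is at most $2p_x(\tau)$. A union bound and Maclaurin's inequality (F1) give
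\[
\P(\eta_S(\bF)>\tau\mid x,d)\le1\wedge\binom dj\big(2p_x(\tau)\big)^j\le\big(32e\,p_x(\tau)\big)^3 .
\]
Integrate against $2\tau\,d\tau$ and over $x$. Lemma~\ref{lem:resample}, applied to each product of bins after rescaling, bounds the result by $CL^2/(mk)^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:function}]
Consider a finite partition of $[0,1]^m$ into permutation-invariant cells. Suppose that, for a fixed $S$, the following two events hold together with probability at least $1/2$:
\begin{itemize}
\item $X_S$ is at $\ell_\infty$ distance at least $h$ from all other cells;
\item at most $M$ sets $S'$ have $X_{S'}$ in the cell of $X_S$.
\end{itemize}
We claim that then
\begin{equation}\label{eq:assouad}
\cR\ge c\rho^2a^2,\qquad a=\min\{1/4,\ Lh/2,\ (128\rho M)^{-1/2}\}.
\end{equation}
Let $b(x)=1\wedge h^{-1}\operatorname{dist}_\infty(x,\text{other cells})$, and let $f=1/2\pm ab$, with an independent uniform sign on each cell. If $x$ and $x'$ lie in different cells, both $b(x)$ and $b(x')$ are at most $\|x-x'\|_\infty/h$. Hence $f\in\SLH(m,L)$.

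To bound the Bayes risk at $S$, reveal $X$ and all signs except that of the cell of $X_S$. On the two events above, the two possible values of $\bT_S$ differ by $2\rho a$. By (F6), the two laws of $\bA$ have Kullback--Leibler divergence at most $64\rho a^2M\le1/2$, and so total variation distance at most $1/2$. The conditional risk is thus at least $c\rho^2a^2$, which proves \eqref{eq:assouad}.

\medskip\noindent\textbf{Part (a)}: Use a single cell, with $b\equiv1$, $h=\infty$ and $M=B$.

\medskip\noindent\textbf{Part (b)}: Let the cell of $x$ be determined by its counts in the $k$ bins, and put $h=1/(8mk)$. Some coordinate is within $h$ of a bin boundary with probability at most $1/4$. Every $S'$ in the cell of $S$ arises by replacing some vertices of $S$ with outside vertices from the same bins. The expected number of such $S'$ is therefore at most $\sum_j\binom mj(n/k)^j=(1+n/k)^m$. By Markov's inequality we may take $M=4(1+n/k)^m$.

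\medskip\noindent\textbf{Part (c)}: Put $i_l=\lfloor l(m+1)/(r+1)\rfloor$ for $0\le l\le r+1$, and $\delta=c_1/\sqrt{mr}$. Let the cell of $x$ be determined by the integers $\lfloor x_{(i_l)}/\delta+\xi\rfloor$, $1\le l\le r$, where $x_{(i)}$ is the $i$-th smallest coordinate. Put $h=\delta/(8r)$. Order statistics are $1$-Lipschitz. On average over $\xi\in[0,1]$, the first event therefore fails with probability at most $2rh/\delta=1/4$. Fix a $\xi$ for which this holds.

We next count the sets $S'$ whose $r$ selected order statistics have prescribed ranks among $X_1,\dots,X_n$. Their number is $\prod_{l=0}^r\binom{g_l}{s_l}$, where $g_l$ counts the ranks in the $l$-th gap and $s_l=i_{l+1}-i_l-1$. Here $\sum g_l=n-r$, $\sum s_l=m-r$ and $s_l+1\ge m/(4r)$.

Let $p=m/n\le1/2$ and $\pi(s;g)=\P(\mathrm{Bin}(g,p)=s)$. Then $\pi(s;g)\le C/\sqrt{s+1}$ for all $g$. This follows from Stirling's formula if $s\le3g/4$, and from Hoeffding's inequality otherwise. Stirling's formula also gives $\pi(m;n)\ge c/\sqrt m$. Therefore
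\[
\prod_{l=0}^r\binom{g_l}{s_l}=Bp^r\,\frac{\prod_l\pi(s_l;g_l)}{\pi(m;n)}\le B\Big(\frac{C\sqrt{mr}}n\Big)^r .
\]
Let $Z_l$ be the number of other latent points within $\delta$ of the $i_l$-th smallest point of $X_S$. The ranks of $X$ are independent of its order statistics, and the spacings are exchangeable by (F2). Hence $\E Z_l\le2\sum_j\P(X_{(j)}\le\delta)=2n\delta$. With probability at least $3/4$, the average of the $Z_l$ is at most $8n\delta$. In that case the cell of $X_S$ admits at most $\prod_l(1+Z_l)\le(1+8n\delta)^r$ rank vectors, and so at most $B\{C(\sqrt{mr}/n+8c_1)\}^r$ sets. For small absolute $c_0$ and $c_1$, this is at most $M=Be^{-r}$. Since $L^2h^2\asymp T/(Nr^3)$, part (c) follows from \eqref{eq:assouad}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:latent}]
\textbf{Construction}: Let $\phi(t)=\sqrt{2/k}\sum_{l=1}^k\sigma_l\cos(2\pi lt)$. Choose the signs $\sigma_l$ so that $\int_0^1\phi^4\le12$, which holds on average over random signs. If $u-u'$ is at distance at least $1/k$ from $\mathbb Z$, then
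\begin{equation}\label{eq:sep}
\int_0^1\big(\phi(u-t)-\phi(u'-t)\big)^2dt=2-\frac2k\sum_{l=1}^k\cos2\pi l(u-u')\ge1 .
\end{equation}
With $Z_l(x)=m^{-1/2}\sum_je^{2\pi\mathrm ilx_j}$, define
\[
p(x)=\binom m2^{-1/2}\sum_{i<j}\phi(x_i-x_j)=\sqrt{\frac m{(m-1)k}}\ \sum_{l=1}^k\sigma_l\big(|Z_l(x)|^2-1\big).
\]
In the expansion of $\E p^4$, a term vanishes if some index occurs only once. At most $Cm^4$ terms remain, and each is at most $12\binom m2^{-2}$. Thus $\E p^4\le C$.

Let $M\ge1$. Obtain $\tilde p$ from the second formula by replacing $|Z_l|^2$ with $|Z_l|^2\wedge M^4k$ and then truncating the result to $[-M,M]$. Since $\E|Z_l|^2=1$, we have $\P(\tilde p\ne p)\le CM^{-4}$. The Cauchy--Schwarz inequality gives $\|p-\tilde p\|^2\le CM^{-2}$. Fix an absolute $M$ for which this is at most $2^{-10}$.

Each $Z_l$ is $2\pi k\sqrt m$-Lipschitz, so $\tilde p$ is $Ck^2\sqrt m$-Lipschitz. Hence $f=1/2+a\tilde p$ belongs to $\SLH(m,L)$ for
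\[
a^2=c_2\min\{1,\ n\log k/N,\ T/(Nk^4)\},
\]
if $c_2$ is small. Comparing with independent Bernoulli$(\rho/2)$ entries and using (F6), the mutual information satisfies $I(X;\bA)\le4Na^2M^2\le4c_2M^2n\log k$.

\medskip\noindent\textbf{Estimating the pair interactions}: Put $W_{ij}=\phi(X_i-X_j)$. We show that every estimator $\hat W$ satisfies
\begin{equation}\label{eq:pairs}
\E\,\binom n2^{-1}\sum_{i<j}(\hat W_{ij}-W_{ij})^2\ge2^{-6}.
\end{equation}
Let $n_1=\lfloor n/2\rfloor$ and $X'=(X_j)_{j>n_1}$. Let $\Phi(u)=(\phi(u-X_j))_{j>n_1}$, measured in the root mean square norm. For fresh independent uniform variables $U$ and $U'$, \eqref{eq:sep} and Chebyshev's inequality give
\[
\P\big(\|\Phi(U)-\Phi(U')\|<1/2\big)\le2/k+C/n\le C/k .
\]
For $i\le n_1$, let $\mathcal E_i$ be the event that $(\hat W_{ij})_{j>n_1}$ is at distance less than $1/4$ from $\Phi(X_i)$. Suppose that $\Phi(X_i)$ is replaced by $\Phi(U)$. If the event holds for both $U$ and $U'$, then $\|\Phi(U)-\Phi(U')\|<1/2$. By the Cauchy--Schwarz inequality, its probability is thus at most $(C/k)^{1/2}\le k^{-1/4}$, for large $k_0$. Fano's inequality (F6) gives
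\[
\P(\mathcal E_i)\le4\,\frac{I(X_i;\bA,X')+\log2}{\log k}.
\]
By independence, $\sum_{i\le n_1}I(X_i;\bA,X')\le I(X;\bA)$. For large $k_0$ and small $c_2$, the average of the $\P(\mathcal E_i)$ is therefore at most $1/2$. The pairs $i\le n_1<j$ make up at least half of all pairs, and \eqref{eq:pairs} follows.

\medskip\noindent\textbf{From pairs to hyperedges}: For an array $V$ indexed by pairs $e$, put $(\mathcal IV)_S=\binom m2^{-1/2}\sum_{e\subset S}V_e$. Then $(\mathcal IW)_S=p(X_S)$. With $\pi_t=\binom mt/\binom nt$, expanding the square gives
\[
\binom m2\|\mathcal IV\|_\cS^2=(\pi_2-2\pi_3+\pi_4)\sum_eV_e^2+(\pi_3-\pi_4)\sum_i\Big(\sum_{e\ni i}V_e\Big)^2+\pi_4\Big(\sum_eV_e\Big)^2 .
\]
The last two terms are nonnegative. The first coefficient equals $\pi_2\frac{(n-m)(n-m-1)}{(n-2)(n-3)}$, which is at least $\pi_2/4$ because $m\le n/2$. Hence $\|\mathcal IV\|_\cS^2\ge\frac14\binom n2^{-1}\sum_eV_e^2$.

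Given any estimator $\hat\bT$, put $\hat{\mathbf P}=(\hat\bT/\rho-1/2)/a$, and write its projection onto the range of $\mathcal I$ as $\mathcal I\hat W$. Then \eqref{eq:pairs} gives $\E\|\hat{\mathbf P}-\mathcal IW\|_\cS^2\ge2^{-8}$. Therefore
\[
\E\|\hat\bT-\bT\|_\cS^2\ge\rho^2a^2\big(2^{-9}-\|p-\tilde p\|^2\big)\ge2^{-10}\rho^2a^2 .\qedhere
\]
\end{proof}

\section{Auxiliary Results}\label{app:aux}
\begin{lemma}\label{lem:beta}
For $a,b\ge1$, the quantile function $\psi$ of $\mathrm{Beta}(a,b)$ satisfies $u(1-u)\psi'(u)\le3(a+b)^{-1/2}$ on $(0,1)$.
\end{lemma}
\begin{proof}
The density $\varphi$ is log-concave. Hence $1/\psi'=\varphi\circ\psi$ has the nonincreasing derivative $(\log\varphi)'\circ\psi$. Being concave and nonnegative, it is at least $u(1-u)\max\varphi$. The variance is at most $1/(4(a+b))$, so Chebyshev's inequality gives $\max\varphi\ge\frac38\sqrt{a+b}$.
\end{proof}

\begin{lemma}\label{lem:resample}
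Let $f$ be $1$-Lipschitz on $[0,1]^m$. Obtain $x'$ from $x$ by resampling a uniformly chosen coordinate uniformly on $[0,1]$, and let $p_x(\tau)=\P(|f(x')-f(x)|>\tau\mid x)$. Then
\[
\int_{[0,1]^m}\int_0^\infty2\tau\,p_x(\tau)^3\,d\tau\,dx\le\frac{192}{m^2}.
\]
\end{lemma}
\begin{proof}
For $\vartheta\in(0,1)$, let $Q(x)=Q_\vartheta(x)=\min\{\tau\ge0:p_x(\tau)\le\vartheta\}$. Using the same coordinate and the same new value at two points shows that $Q$ is $2$-Lipschitz. Given $x$, the event $|f(x')-f(x)|\ge Q(x)$ has probability at least $\vartheta$. On this event, if $i$ is the resampled coordinate,
\[
Q(x)^2\le\int_0^1Q\,\big(2|\partial_if|+3|\partial_iQ|\big)\,dx_i ,
\]
where the integral runs along the line through $x$ in direction $i$. Indeed, if $Q\ge Q(x)/2$ on the whole line, the first term suffices. Otherwise $Q^2$ varies by at least $\frac34Q(x)^2$ along the line, and the second term suffices.

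Averaging over $x$ and $i$ gives $\vartheta\|Q\|^2\le8\|Q\|/m$, so $\|Q_\vartheta\|\le8/(m\vartheta)$. Finally, $p_x(\tau)>\vartheta$ exactly when $\tau<Q_\vartheta(x)$. The integral in the lemma therefore equals $3\int_0^1\vartheta^2\|Q_\vartheta\|^2d\vartheta$.
\end{proof}

We also used the Chernoff--Hoeffding bounds for binomial variables and the following standard facts.
\begin{itemize}
\item[(F1)] For real $0<b\le d$, a set of size at most $d$ has at most $(ed/b)^b$ subsets of size at most $b$. For nonnegative numbers, the average of the products over $j$-subsets is at most the $j$-th power of their mean (Maclaurin).
\item[(F2)] The $m+1$ spacings of $m$ independent uniform points are exchangeable, and a sum of $s\le m$ of them has law $\mathrm{Beta}(s,m+1-s)$.
\item[(F3)] A $\delta$-separated subset of a ball of radius $r$ in dimension $d$ has at most $(1+2r/\delta)^d$ elements.
\item[(F4)] The empirical distribution function $F_H$ of $H$ independent uniform points satisfies $\P(\sup_u|F_H(u)-u|>t)\le2e^{-2Ht^2}$ \citep{massart}.
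\item[(F5)] If $Z$ is a function of $H$ independent variables and changing one of them changes $Z$ by at most $b$, then $\P(Z\le\E Z-t)\le e^{-2t^2/(Hb^2)}$ \citep{mcd}.
\item[(F6)] $\mathrm{KL}(\mathrm{Ber}(p),\mathrm{Ber}(q))\le(p-q)^2/(q(1-q))$. For laws $P,Q$ and any event $\mathcal E$, we have $2\,\mathrm{TV}(P,Q)^2\le\mathrm{KL}(P,Q)$ (Pinsker) and $P(\mathcal E)\log(1/Q(\mathcal E))\le\mathrm{KL}(P,Q)+\log2$ (Fano).
\end{itemize}

\end{document}
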